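\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\makeatletter
\renewcommand\@biblabel[1]{#1.}
\makeatother

\begin{document}
\title{\textbf{A short proof of the high order block RIP condition for signal recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}
Chen and Li proved that mixed $l_2/l_1$ minimization recovers block sparse
signals stably and robustly whenever the block restricted isometry constant
satisfies $\delta_{tk}<\sqrt{(t-1)/t}$ for some $t>1$. Following Cai and Zhang,
they write the tail of the error as a convex combination of sparse vectors and
average a quadratic identity with a tuned parameter. We show that neither step
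is needed. It is enough to apply $I-A^TA$ to the large blocks of the error, pick
the largest remaining blocks of the result, and use the Cauchy--Schwarz
inequality. The proof is self-contained, covers every $t>1$, noisy measurements
and arbitrary signals, and gives the original error bound with one constant
reduced. A short verification of the known sharpness example is included.

\medskip
\noindent\textbf{Keywords}
block sparsity $\cdot$ restricted isometry property $\cdot$ compressed sensing
$\cdot$ mixed $l_2/l_1$ minimization

\medskip
\noindent\textbf{Mathematics Subject Classification (2010)}
90C25 $\cdot$ 94A12 $\cdot$ 94A20

\section{Introduction}\label{intro}
Compressed sensing asks when a signal $x\in\mathbb{R}^N$ with few significant
entries can be reconstructed from the data
\begin{align}\label{model}
y=Ax+z,
\end{align}
where $A\in\mathbb{R}^{n\times N}$ typically has far fewer rows than columns and
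$z$ is noise. The standard decoder is $l_1$ minimization, and the standard
hypothesis on $A$ is the restricted isometry property (RIP) of Cand\`es and Tao
\cite{CT}. After a long series of improvements, among them
\cite{C,F,AS,CZ1}, Cai and Zhang \cite{CZ} reached the condition
$\delta_{tk}<\sqrt{(t-1)/t}$ and showed that it cannot be relaxed for
$t\geq 4/3$.

In many applications the significant entries come in groups that are known in
advance. Fix block lengths $\mathcal{I}=\{d_1,\ldots,d_M\}$ with sum $N$, and cut
$x$ into consecutive blocks $x[1],\ldots,x[M]$ of these lengths. We call $x$
block $k$-sparse if at most $k$ of its blocks are nonzero, and we write
$$\|x\|_{2,1}=\sum_{i=1}^M\|x[i]\|_2,\qquad
\|x\|_{2,\infty}=\max_{i}\|x[i]\|_2 .$$
The decoder adapted to this structure is mixed $l_2/l_1$ minimization,
\begin{align}\label{prog}
\min_{v\in\mathbb{R}^N}\|v\|_{2,1}\quad\text{subject to}\quad
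\|y-Av\|_2\leq\varepsilon,
\end{align}
and the matching hypothesis on $A$ is due to Eldar and Mishali \cite{EM}.

\begin{Definition}[block RIP]
For a positive integer $s$, the block restricted isometry constant $\delta_s$
of $A$ over $\mathcal{I}$ is the least $\delta\geq0$ such that
$$\big|\,\|Au\|_2^2-\|u\|_2^2\,\big|\leq\delta\|u\|_2^2$$
for every block $s$-sparse $u$. For other $s>0$, $\delta_s$ means
$\delta_{\lceil s\rceil}$.
\end{Definition}

Recovery by \eqref{prog} was proved under $\delta_{2k}<\sqrt2-1$ in \cite{EM}
and under $\delta_{2k}<0.4931$ by Lin and Li \cite{LL}. Chen and Li \cite{CL}
then obtained the condition $\delta_{tk}<\sqrt{(t-1)/t}$ for all $t>1$, with an
explicit error bound. Their proof follows \cite{CZ} and has three main
ingredients. An induction shows that the small blocks of the error form a convex
combination of block sparse vectors. A quadratic identity is averaged over this
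combination and tuned with the parameter $\sqrt{t(t-1)}-(t-1)$. A power sum
inequality from \cite{CZ1} then bounds the tail.

There are several variants of this method. Xu and Xu \cite{XX} found the convex
decomposition independently and used it in a short proof of a different recovery
condition. Ranjan and Vidyasagar \cite{RV} streamlined the argument of \cite{CZ}
by passing through the robust null space property, with the same tuning
parameter. The threshold was carried over to penalized estimators by Wang, Zhang
and Wang \cite{WZW} and recently by R.~Y. Zhang \cite{Z}. For $t<4/3$ the sharp
threshold is $t/(4-t)$; see \cite{ZL} and, for blocks, \cite{HWWZ}. That result
is not our subject here.

In this paper we prove the theorem of \cite{CL} without any of the three
ingredients. Let $h$ be the error and $h[S]$ the part formed by its large
blocks. The point is that
$$\|h[S]\|_2^2-\langle Ah[S],Ah\rangle=\langle g,h\rangle,
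\qquad g=(I-A^TA)h[S],$$
so the small blocks of $h$ enter only through their inner product with one
vector. This inner product is controlled by the largest blocks of $g$, and the
block RIP is needed on a single set of indices.

The individual tools are old. Testing $Ah$ against the image of the large
entries is used in \cite{C}, and our set $S$ is essentially that of
\cite{CZ,CL}. The RIP as a bound on $I-A^TA$ is standard in the analysis of
thresholding algorithms \cite{F,FR}, and the large entries of a dual vector are
singled out in \cite{CT}. The closest idea is that of Andersson and Str\"omberg
\cite{AS}, who estimate the diagonal and cross terms jointly. They cut the tail
into pieces according to the size of the entries of $h$, and obtain
$\delta_{2k}<4/\sqrt{41}$. Our contribution is to observe that sorting $g$
instead gives the sharp threshold, and the full error bound, directly. When all
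$d_i=1$, this is also a short proof of the theorem of \cite{CZ} for sparse
vectors and $l_2$ bounded noise.

Section \ref{pre} fixes notation and proves three elementary lemmas. Section
\ref{main} contains the recovery theorem and the sharpness example, and Section
\ref{con} concludes.

\section{Preliminaries}\label{pre}
For a set $\Gamma\subseteq\{1,\ldots,M\}$ of block indices,
$v[\Gamma]\in\mathbb{R}^N$ is obtained from $v$ by replacing the blocks outside
$\Gamma$ by zero. We say that $v$ is supported on $\Gamma$ if $v=v[\Gamma]$.
Blocks are compared by their $l_2$ norms, and ties are broken arbitrarily.
Throughout, $k$ is an integer with $1\leq k\leq M$.

The first lemma is the classical greedy bound for the fractional knapsack
problem \cite{D}, written for blocks.

\begin{Lemma}\label{greedy}
Let $m\geq0$ be an integer and $\alpha>0$, and suppose that
$\|v[\Gamma]\|_{2,\infty}\leq\alpha$ and $\|v[\Gamma]\|_{2,1}\leq m\alpha$.
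Then for each $g\in\mathbb{R}^N$ there is a set $T\subseteq\Gamma$ with
$|T|\leq m$ and
$$\langle g,v[\Gamma]\rangle\leq\alpha\sqrt m\,\|g[T]\|_2 .$$
\end{Lemma}

\begin{proof}
Put $a_i=\|g[i]\|_2$ and $b_i=\|v[i]\|_2$. Let $T$ index the $m$ largest of the
$a_i$, $i\in\Gamma$, and let $\tau$ be the next largest value. (If
$|\Gamma|\leq m$, take $T=\Gamma$ and $\tau=0$.) Then
$$\sum_{i\in\Gamma}a_ib_i
\leq\tau\sum_{i\in\Gamma}b_i+\sum_{i\in T}(a_i-\tau)b_i
\leq\tau m\alpha+\alpha\sum_{i\in T}(a_i-\tau)
=\alpha\sum_{i\in T}a_i .$$
By the Cauchy--Schwarz inequality, the left side is at least
$\langle g,v[\Gamma]\rangle$ and the right side is at most
$\alpha\sqrt m\,\|g[T]\|_2$.
\end{proof}

The second lemma is the usual operator form of the RIP.

\begin{Lemma}\label{oper}
If $u$ is supported on $\Lambda$, $|\Lambda|\leq s$ and $g=(I-A^TA)u$, then
$\|g[\Lambda]\|_2\leq\delta_s\|u\|_2$.
\end{Lemma}

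\begin{proof}
The principal submatrix of $I-A^TA$ on the blocks in $\Lambda$ is symmetric, and
by the definition of $\delta_s$ its eigenvalues lie in $[-\delta_s,\delta_s]$.
It maps $u$ to $g[\Lambda]$.
\end{proof}

The third lemma is the usual cone constraint.

\begin{Lemma}\label{cone}
Suppose that $\|x+h\|_{2,1}\leq\|x\|_{2,1}$. Let $\mathcal{I}_0$ and $T_0$ index
the $k$ largest blocks of $x$ and of $h$, respectively. Then
$$\|h[T_0^c]\|_{2,1}\leq\sqrt k\,\|h[T_0]\|_2+2\|x[\mathcal{I}_0^c]\|_{2,1}.$$
\end{Lemma}

\begin{proof}
The triangle inequality gives
$$\|x\|_{2,1}\geq\|x+h\|_{2,1}\geq
\|x[\mathcal{I}_0]\|_{2,1}-\|h[\mathcal{I}_0]\|_{2,1}
+\|h[\mathcal{I}_0^c]\|_{2,1}-\|x[\mathcal{I}_0^c]\|_{2,1},$$
so $\|h[\mathcal{I}_0^c]\|_{2,1}-\|h[\mathcal{I}_0]\|_{2,1}
\leq2\|x[\mathcal{I}_0^c]\|_{2,1}$. Replacing $\mathcal{I}_0$ by $T_0$ on the
left does not increase that side, and
$\|h[T_0]\|_{2,1}\leq\sqrt k\,\|h[T_0]\|_2$.
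\end{proof}

\section{Main results}\label{main}
For $t>1$ we abbreviate
$$s=\lceil tk\rceil,\qquad \delta=\delta_{tk}=\delta_s,\qquad
\rho=\sqrt{\frac{t-1}{t}} .$$
The following is Theorem 3.1 of \cite{CL}, except that the bound there has $1$
in place of the smaller summand $\frac{1}{2\sqrt2}$.

\begin{Theorem}\label{t1}
Let $x\in\mathbb{R}^N$ be arbitrary, let $\mathcal{I}_0$ index its $k$ largest
blocks, and let $y$ be given by \eqref{model} with $\|z\|_2\leq\varepsilon$. If
$\delta_{tk}<\sqrt{(t-1)/t}$ for some $t>1$, then every solution $\widehat x$ of
\eqref{prog} satisfies
\begin{align}\label{bound}
\|\widehat x-x\|_2
&\leq\frac{2\sqrt{2t(t-1)(1+\delta)}}{t(\rho-\delta)}\,\varepsilon\notag\\
&\quad+\Big(\frac{\sqrt2\,\delta+\sqrt{t(\rho-\delta)\delta}}{t(\rho-\delta)}
+\frac{1}{2\sqrt2}\Big)\frac{2\|x[\mathcal{I}_0^c]\|_{2,1}}{\sqrt k}.
\end{align}
\end{Theorem}

\begin{proof}
Let $h=\widehat x-x$, which we may assume is nonzero, and let $T_0$ index its
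$k$ largest blocks. Put
$$P=\frac{2\|x[\mathcal{I}_0^c]\|_{2,1}}{\sqrt k},\qquad L=\|h[T_0]\|_2+P>0 .$$
Since $x$ is feasible for \eqref{prog}, we have $\|Ah\|_2\leq2\varepsilon$ and,
by Lemma \ref{cone}, $\|h[T_0^c]\|_{2,1}\leq\sqrt k\,L$.

\medskip
\emph{Step 1: the large blocks.} Define
$$\alpha=\frac{\sqrt k\,L}{s-k},\qquad
S=T_0\cup\{i:\|h[i]\|_2>\alpha\},\qquad m=s-|S|,$$
and let $X=\|h[S]\|_2>0$. Then $\|h[S^c]\|_{2,\infty}\leq\alpha$. Each block of
$h$ in $S\setminus T_0$ has norm greater than $\alpha$, so
$$\|h[S^c]\|_{2,1}\leq(s-k)\alpha-(|S|-k)\alpha=m\alpha .$$
In particular $m\geq0$. Also $m\leq s-k$ and $s-k\geq(t-1)k$, so
$m\alpha^2\leq L^2/(t-1)$.

\medskip
\emph{Step 2: the main estimate.} Let $g=(I-A^TA)h[S]$, and let
$T\subseteq S^c$ be given by Lemma \ref{greedy} with $v=h$ and $\Gamma=S^c$.
Since $|S\cup T|\leq s$, Lemma \ref{oper} gives $\|g[S\cup T]\|_2\leq\delta X$.
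Hence, by the Cauchy--Schwarz inequality in $\mathbb{R}^2$,
\begin{align*}
X^2-\langle Ah[S],Ah\rangle=\langle g,h\rangle
&\leq X\|g[S]\|_2+\alpha\sqrt m\,\|g[T]\|_2\\
&\leq\delta X\sqrt{X^2+m\alpha^2}.
\end{align*}
We have $\|Ah[S]\|_2\leq\sqrt{1+\delta}\,X$, so division by $X$ yields
\begin{align}\label{key}
X\leq\sqrt{1+\delta}\,\|Ah\|_2+\delta\sqrt{X^2+\frac{L^2}{t-1}} .
\end{align}

\emph{Step 3: the constants.} Since $L\leq X+P$,
$$\rho\sqrt{X^2+\frac{L^2}{t-1}}\leq\sqrt{X^2+\frac{2XP+P^2}{t}}
\leq X+\frac{2XP+P^2}{2tX}.$$
Multiplying \eqref{key} by $\rho$ and rearranging, we get
$$X\leq E+cP+\frac{cP^2}{2X},\qquad\text{where}\quad
E=\frac{2\rho\sqrt{1+\delta}}{\rho-\delta}\,\varepsilon,\quad
c=\frac{\delta}{t(\rho-\delta)} .$$
The numbers $X$ and $cP^2/(2X)$ have product $cP^2/2$, so one of them is at most
$\sqrt{c/2}\,P$. In either case $X\leq E+(c+\sqrt{c/2})P$.

Finally, every block of $h$ outside $T_0$ has norm at most $X/\sqrt k$, so
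$$\|h\|_2^2\leq X^2+\frac{X}{\sqrt k}\|h[T_0^c]\|_{2,1}\leq2X^2+XP
\leq\Big(\sqrt2X+\frac{P}{2\sqrt2}\Big)^2 .$$
Thus $\|h\|_2\leq\sqrt2E+\big(\sqrt2c+\sqrt c+\frac1{2\sqrt2}\big)P$. This is
\eqref{bound}, because $t\rho=\sqrt{t(t-1)}$.
\end{proof}

\begin{Remark}
If $x$ is block $k$-sparse and $\varepsilon=0$, Step 3 is unnecessary. Then
$Ah=0$ and $L\leq X$, so for $h\neq0$ the estimate \eqref{key} gives
$1\leq\delta\sqrt{1+1/(t-1)}=\delta/\rho$, a contradiction.
\end{Remark}

\begin{Remark}
Lemma \ref{greedy} is a dual counterpart of the convex decomposition in
\cite{CZ,XX,CL}. Those papers represent every point of a convex set by sparse
vectors. Here we only bound one linear functional on that set, which requires no
construction and no induction.
\end{Remark}

\begin{Remark}
Steps 1 and 2 apply to any $h\neq0$ and any $L>0$ with
$\|h[T_0^c]\|_{2,1}\leq\sqrt k\,L$. For $w>0$ and $\delta<1$, the function
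$X\mapsto X-\delta\sqrt{X^2+w^2}$ has slope at least $1-\delta$ and vanishes at
$\delta w/\sqrt{1-\delta^2}$. So \eqref{key} also gives the robust null space
property
$$\|h[T_0]\|_2\leq\frac{\delta}{\sqrt{(1-\delta^2)(t-1)}}\,
\frac{\|h[T_0^c]\|_{2,1}}{\sqrt k}
+\frac{\sqrt{1+\delta}}{1-\delta}\,\|Ah\|_2 .$$
For comparison, the constants stated in \cite{Z} for ordinary sparsity and
$t\geq4/3$ are the same first coefficient and the larger second coefficient
$2/((1-\delta)\sqrt{1+\delta})$.
\end{Remark}

For completeness we also prove the sharpness statement, Theorem 3.2 of
\cite{CL}. The example is that of \cite{CZ,CL}; only its verification is
shortened.

\begin{Theorem}\label{t2}
Let $t\geq4/3$, $\eta>0$ and $k\geq5/\eta$. For any block structure with
$M\geq k/(1-\rho)$, there are a matrix $A$ with
$\delta_{tk}<\sqrt{(t-1)/t}+\eta$, a block $k$-sparse vector $x_0$, and a
neighborhood of $x_0$ that contains no solution of \eqref{prog} for any $y$ and
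$\varepsilon$. In particular, $\widehat x\neq x_0$ when $y=Ax_0$, and
$\widehat x$ does not tend to $x_0$ when $y=Ax_0+z$ and $z\to0$.
\end{Theorem}

\begin{proof}
Put $b=1/\rho-1$, which lies in $(0,1]$ because $t\geq4/3$. Let $a$ be the
integer with $k-b\leq ab<k$, and note that $k+a<k/(1-\rho)\leq M$. Choose a unit
vector $e_i$ supported on the $i$th block, and set
$$x_0=\sum_{i=1}^ke_i,\qquad \gamma=x_0-b\sum_{i=k+1}^{k+a}e_i,\qquad
A=\sqrt{1+\rho}\,\Big(I-\frac{\gamma\gamma^T}{\|\gamma\|_2^2}\Big).$$
Then $\|\gamma\|_2^2=k+ab^2\geq\max\{k,\,k/\rho-1\}$. We have
$s-k\leq(t-1)k+1$, and $t-1=\rho^2/(1-\rho^2)$ gives $1+(t-1)b^2=2/(1+\rho)$.
Hence, whenever $|\Lambda|\leq s$,
\begin{align*}
(1+\rho)\|\gamma[\Lambda]\|_2^2&\leq(1+\rho)\big(k+(s-k)b^2\big)\leq2k+2\\
&\leq2\rho\|\gamma\|_2^2+4\leq(2\rho+4/k)\|\gamma\|_2^2 .
\end{align*}
For a unit vector $u$ supported on $\Lambda$ we have
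$|\langle\gamma,u\rangle|\leq\|\gamma[\Lambda]\|_2$, and therefore
$$1+\rho\geq\|Au\|_2^2
=(1+\rho)\Big(1-\frac{\langle\gamma,u\rangle^2}{\|\gamma\|_2^2}\Big)
\geq1-\rho-\frac4k .$$
So $\delta_{tk}\leq\rho+4/k<\rho+\eta$.

Since $A\gamma=0$, every solution of \eqref{prog} lies in the closed set
$\{v:\|v\|_{2,1}\leq\|v-\gamma\|_{2,1}\}$. This set does not contain $x_0$,
because $\|x_0-\gamma\|_{2,1}=ab<k=\|x_0\|_{2,1}$.
\end{proof}

\section{Conclusion}\label{con}
The condition $\delta_{tk}<\sqrt{(t-1)/t}$ and the error bound of \cite{CL} both
follow from the single estimate \eqref{key}. That estimate comes from sorting
the blocks of $(I-A^TA)h[S]$ and applying the block RIP on one set of indices.
No convex decomposition, averaging identity, tuning parameter or power sum
inequality is used, and nonintegral $tk$ needs no separate treatment.

\end{document}
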